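# A Short Proof of the Bicriterion Guarantee for Nonmonotone Submodular Maximization under Routing Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Li, Wu and Sun consider maximizing a nonmonotone submodular function under a routing budget, when routing costs can be computed only within a factor of $1+\theta$. Their main theorem claims a $\left[\frac{k}{4(k+1)^2},1+\theta\right]$-bicriterion approximation, where $k$ is the independence-system parameter of the constraint. We give a short, self-contained proof of the stronger guarantee $\left[\frac1{4k+2},1+\theta\right]$. The algorithm builds one route greedily, divides its items into two parts as it goes, and returns the better part. The analysis needs only submodularity and one summation by parts. We also show that the original pseudocode does not meet the claimed guarantee, prove the guarantee for a corrected version, and explain how $k$ must be read.

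## 1 Introduction

Coverage, diversity and mutual information all have diminishing returns, and the last two can decrease when an item is added. Selecting items by such a measure is a nonmonotone submodular maximization problem. If the selected items must be connected by a tour or a multicast tree of bounded cost, even testing feasibility is NP-hard, so an algorithm must rely on an approximate route planner.

The main result of Zhang, Li, Wu and Sun [1, Theorem 4] is that a $(1+\theta)$-approximate planner suffices to obtain a $\frac{k}{4(k+1)^2}$ fraction of the optimum at $1+\theta$ times the budget. Their proof compares greedy runs under the exact and approximate costs. It then invokes the repeated-greedy theorem of Gupta et al. [8] and an approximation theorem for unconstrained maximization [11].

In this paper we prove the guarantee without these ingredients, with a better ratio and smaller bounds on the number of oracle calls. We grow two disjoint sets and apply the budget test to their *union*. Each item is then tested at most once and can be given a single weight, its gain at the time of the test. Under these weights the run is an ordinary greedy run for a linear objective. The whole proof is in Section 4.2.

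The statement in [1] needs two corrections. First, it is false for the pseudocode printed there, so any proof must change the algorithm. We prove it both for a one-pass algorithm and for a repaired version of the original. Second, [1] introduces two set systems without saying which supplies $k$. We use the one defined by the planner, with the standard definition of a $k$-system. Under the alternative readings listed in Section 3.4, no deterministic polynomial-time algorithm using the planner as a black box has the guarantee.

Section 2 reviews earlier proofs, Section 3 states the problem, Section 4 gives the algorithm and its analysis, and Section 5 concludes. The appendices concern the two corrections and are not used in the main proof.

## 2 Related Work

Table 1 compares deterministic guarantees for $k$-systems by what their proofs require. Several have better ratios than ours. Our aim is the simplest argument that reaches the ratio of [1].

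**Table 1: Proofs for nonmonotone objectives.** Here $\alpha$ is the ratio of an unconstrained solver.

| paper | ratio | ingredients |
|---|---|---|
| [8], invoked in [1] | $\frac{k}{(1+1/\alpha)(k+1)^2}$ | greedy bound, inequality linking $k+1$ rounds, unconstrained solver |
| [8, 9], two rounds | $\frac1{2k+2+1/\alpha}$ | greedy bound, three-term inequality, unconstrained solver |
| [14] | $\frac1{2k+2}-\varepsilon$ | six classes of optimal items, two charging maps, six marginal inequalities |
| [15] | $(1+\sqrt{k+2})^{-2}$ | a residual subset of the optimum for every solution and iteration |
| this paper | $\frac1{4k+2}$ | one weight function, one summation by parts |

### 2.1 Monotone Submodular Maximization

**$k$-system Constraint.** Jenkyns [2] and Korte and Hausmann [3] showed that greedy achieves $1/k$ for linear objectives. Our summation by parts is their classical argument. Its submodular extension is the greedy bound $f(O\cup X)\le(k+1)f(X)$, for a greedy set $X$ and a feasible set $O$ [4, 5]. Recording marginal gains as fixed weights is also an established device; see Chakrabarti and Kale [6].

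**Routing Constraint.** Zhang and Vorobeychik [7] obtained bicriterion guarantees for monotone objectives with approximately evaluated routing costs.

### 2.2 Nonmonotone Submodular Maximization

**Repeated Greedy.** Gupta et al. [8] construct disjoint greedy sets in succession. An unconstrained solver recovers the value of optimal items consumed in earlier rounds. Kuhnle [9] gives a compact account of the two-round version, and the framework remains in use [10].

**Simultaneous Greedy.** Amanatidis, Kleer and Schäfer [12] and Kuhnle [13] grow disjoint sets together. Han et al. [14] and Feldman, Harshaw and Karbasi [15] do this for $k$-systems without an unconstrained solver. We borrow from this line of work the inequality $f(O)\le f(O\cup A)+f(O\cup B)$ for disjoint $A$ and $B$. In [14, 15], each set has its own feasibility test. An optimal item can therefore be blocked for one set while available to another, or be lost because another set took it. Much of the analysis tracks these cases.

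**Split.** The selection rule we use, including the test on the union, is that of the Split algorithm. Buchbinder, Feldman and Garg [16] introduced it as a subroutine for matroid constraints, and Buchbinder and Feldman [17] extended it to nonmonotone objectives. The rule, and in essence the matroid case of our bound, belong to these works. Our contribution is to observe that the linear greedy argument analyzes Split on any $k$-system, with no exchange property, and that this already yields the guarantee of [1].

## 3 Preliminaries and Problem Statement

### 3.1 Submodular Maximization

Let $\Omega$ have $n$ items, and let $f:2^\Omega\to\mathbf R_{\ge0}$ be submodular:
$$f(A\cup B)+f(A\cap B)\le f(A)+f(B)\qquad\text{for all }A,B\subseteq\Omega.$$
Write $C+s=C\cup\{s\}$ and $f_C^+(s)=f(C+s)-f(C)$. By submodularity, the gain $f_C^+(s)$ cannot increase when other items join $C$. Adding the items of a set $O$ one at a time therefore gives
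$$f(O\cup C)\le f(C)+\sum_{s\in O\setminus C}f_C^+(s).\tag{1}$$

### 3.2 Routing-based Cost Function

Let $\rho(S)$ be the least cost of a route serving $S$, and let $\mathbf c>0$ be the budget. As in [1], $\rho$ is nondecreasing, $\rho(\emptyset)=0$, and every singleton is within budget. The planner returns a value $\tilde\rho(S)$ with
$$\rho(S)\le\tilde\rho(S)\le(1+\theta)\rho(S).$$
The *feasible* sets and the *accepted* sets are, respectively,
$$\mathcal I_\rho=\{S:\rho(S)\le\mathbf c\},\qquad \mathcal I_{\tilde\rho}=\{S:\tilde\rho(S)\le(1+\theta)\mathbf c\}.$$
Every feasible set is accepted.

Let $\mathcal I$ be a nonempty family closed under taking subsets. A *base* of $P\subseteq\Omega$ is a maximal subset of $P$ belonging to $\mathcal I$. The family is a *$k$-system* if $|B_1|\le k|B_2|$ for every $P\subseteq\Omega$ and all bases $B_1,B_2$ of $P$ [8, Definition 3.1].

### 3.3 Problem Definition

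The problem is to maximize $f$ over $\mathcal I_\rho$. An algorithm is a *$[p,q]$-bicriterion approximation* if its output $T$ satisfies $\rho(T)\le q\mathbf c$ and $f(T)\ge p\,f(O)$ for every feasible $O$.

In [1], both $\mathcal I_\rho$ and $\mathcal I_{\tilde\rho}$ are treated as $k$-systems. The claimed guarantee is $\left[\frac{k}{4(k+1)^2},1+\theta\right]$, achieved deterministically with $\mathcal O(kn^2)$ calls to $f$ and $\mathcal O(kn)$ calls to $\tilde\rho$. We need the $k$-system property only for $\mathcal I_{\tilde\rho}$. Section 4.4 also covers planners whose accepted sets are not closed under taking subsets.

### 3.4 Obstacles to the Printed Statement

**The stopping rule.** Algorithm 1 of [1] runs $k$ greedy rounds, each on the items not selected earlier. A round ends as soon as the item of largest gain fails the budget test. The output is a subset of the items selected in one round. The following example shows that this has no guarantee depending on $k$ alone.

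Fix an integer $k\ge1$, and take $\theta=\frac12$, $\tilde\rho=\rho$ and $\mathbf c=5N$. The graph is a star centered at the depot. It has $k+1$ heavy leaves, each of cost $4N$ and value $2$, and $N$ light leaves, each of cost $1$ and value $1$. Let $f$ be additive, except that $f(\Omega)=0$. Lowering $f(\Omega)$ preserves submodularity and makes $f$ nonmonotone.

Both $\mathcal I_\rho$ and $\mathcal I_{\tilde\rho}$ consist of the sets with at most one heavy leaf. They are matroids, and hence $k$-systems. Each round selects one heavy leaf, tries another, and stops. The output has value at most $2$, while the optimum is $N+2$.

**The parameter $k$.** One might take $k$ from $\mathcal I_\rho$ alone. One might also compare only the bases of $\Omega$, as the definition printed in [1] does, although the theorem it invokes from [8] uses the standard definition. Appendix B rules out both readings.

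## 4 The One-pass Algorithm

### 4.1 Algorithm Description

The algorithm keeps two disjoint sets $A$ and $B$ and a set $R$ of untested items. Ties are broken in any fixed way.

**Algorithm 1** (Split with an approximate budget test)

1. Set $A\leftarrow\emptyset$, $B\leftarrow\emptyset$ and $R\leftarrow\Omega$.
2. While some $s\in R$ and $C\in\{A,B\}$ satisfy $f_C^+(s)>0$:
   - choose the pair $(s,C)$ with the largest gain, and remove $s$ from $R$;
   - if $\tilde\rho(A\cup B\cup\{s\})\le(1+\theta)\mathbf c$, add $s$ to $C$.
3. Return the set $T\in\{A,B\}$ of larger value.

### 4.2 Theoretical Performance

Let $A$ and $B$ now denote the final sets, and put $X=A\cup B$.

**Theorem 1.** *If $\mathcal I_{\tilde\rho}$ is a $k$-system, then for every feasible $O$ and each $C\in\{A,B\}$,*
$$f(O\cup C)\le f(C)+k\bigl(f(A)+f(B)\bigr).$$

*Proof.* Let $s_1,\dots,s_m$ be the tested items in order, and let $P_j=\{s_1,\dots,s_j\}$. Give $s_j$ the weight $w_j$ equal to the gain with which it was chosen, whether or not it passed the test. Give untested items weight $0$, and write $w(S)$ for the total weight of $S$. During the run $R$ shrinks and the gains of its items never increase, so
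$$w_1\ge\dots\ge w_m>w_{m+1}:=0.$$

The set $X\cap P_j$ is a base of $P_j$ in $\mathcal I_{\tilde\rho}$: it is accepted, and every other item of $P_j$ failed the test together with a subset of it. The set $O\cap P_j$ is feasible, hence accepted, and so extends to a base of $P_j$. Therefore
$$|O\cap P_j|\le k\,|X\cap P_j|.\tag{2}$$
Summation by parts gives
$$w(O)=\sum_{j=1}^m(w_j-w_{j+1})\,|O\cap P_j|\le k\sum_{j=1}^m(w_j-w_{j+1})\,|X\cap P_j|=k\,w(X).$$

Every $s\notin C$ satisfies $f_C^+(s)\le w(s)$. For a tested item, $w(s)$ was the larger of its two gains, and its gain for $C$ has not increased since. For an untested item, this is the stopping condition. By (1),
$$f(O\cup C)\le f(C)+w(O)\le f(C)+k\,w(X).$$
Finally, the gains of the added items telescope, so $w(X)=f(A)+f(B)-2f(\emptyset)\le f(A)+f(B)$. ∎

Adding the two cases of Theorem 1 gives the main result.

**Theorem 2.** *If $\mathcal I_{\tilde\rho}$ is a $k$-system, Algorithm 1 is a $\left[\frac1{4k+2},1+\theta\right]$-bicriterion approximation. In particular, it is a $\left[\frac{k}{4(k+1)^2},1+\theta\right]$-bicriterion approximation.*

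*Proof.* Since $T\subseteq X$ and $X$ is accepted, $\rho(T)\le\rho(X)\le\tilde\rho(X)\le(1+\theta)\mathbf c$.

Let $O$ be feasible. As $A$ and $B$ are disjoint, $(O\cup A)\cap(O\cup B)=O$. Submodularity, nonnegativity and Theorem 1 give
$$f(O)\le f(O\cup A)+f(O\cup B)\le(2k+1)\bigl(f(A)+f(B)\bigr)\le(4k+2)f(T).$$
The last assertion follows from $k(4k+2)\le4(k+1)^2$. ∎

### 4.3 Asymptotic Time Complexity

Each iteration removes one item from $R$. The algorithm therefore makes at most $n$ calls to $\tilde\rho$ and $\mathcal O(n^2)$ calls to $f$. Both bounds are smaller than those of [1] by a factor of $k$. The algorithm does not need to know $k$.

### 4.4 Remark about Arbitrary Planners

An approximate planner need not be monotone, so $\mathcal I_{\tilde\rho}$ need not be closed under taking subsets. The proof still applies, with a parameter that does not depend on the planner's answers.

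Let $k_\rho\ge1$ be the least number for which $\mathcal I_\rho$ is a $k_\rho$-system, and let $r$ be the largest size of a feasible set. Let $g$ be the least size of a set $S$ with $\mathbf c<\rho(S)\le(1+\theta)\mathbf c$, or $\infty$ if there is none.

**Corollary 1.** *For every $(1+\theta)$-approximate planner, the conclusion of Theorem 2 holds with $k=\max\{k_\rho,r/g\}$.*

*Proof.* The $k$-system hypothesis was used only for (2). If the accepted set $X\cap P_j$ is infeasible, then $|X\cap P_j|\ge g$ while $|O\cap P_j|\le r$. If it is feasible, it is a base of $P_j$ in $\mathcal I_\rho$, because every set that failed the test is infeasible, as are its supersets. Either way (2) holds. ∎

For $n\ge2$, this $k$ is at most $n-1$, the general bound given in [1]. Indeed, feasibility of singletons gives $k\le r$, and $r=n$ forces $k=1$.

## 5 Conclusion

Letting two disjoint greedy sets share one route gives each item one test and one weight. The classical linear greedy argument then proves a $\left[\frac1{4k+2},1+\theta\right]$-bicriterion guarantee. Sharing the route loses about a factor of two against the bound of [14], but the ratio claimed in [1] leaves room for this loss.

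## Appendix A: The Corrected Two-stage Algorithm

In round $i$, the algorithm of [1] builds a greedy set $X_i$ from the items outside $X_1\cup\dots\cup X_{i-1}$. It then calls an unconstrained solver, which returns a subset of $X_i$ of value at least $\alpha\max_{S\subseteq X_i}f(S)$. The best candidate over all rounds is returned. The deterministic solver of [11], used in [1], has $\alpha=\frac13$.

We make three repairs, which essentially restore the algorithm of [8]:

- An item that fails the test is skipped for the rest of the round. The round ends when no untested item has positive gain.
- Each $X_i$ is itself a candidate.
- At least two full rounds are run.

**Theorem 3.** *If $\mathcal I_{\tilde\rho}$ is a $k$-system, the repaired algorithm is a $\left[\frac1{2k+2+1/\alpha},1+\theta\right]$-bicriterion approximation. For $\alpha=\frac13$, its ratio is $\frac1{2k+5}\ge\frac{k}{4(k+1)^2}$.*

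*Proof.* Every candidate lies in an accepted set, so it costs at most $(1+\theta)\mathbf c$.

Let $O$ be feasible, let $O'=O\setminus X_1$, and let $T$ be the output. The greedy stage of each of the first two rounds is Algorithm 1 with $B$ omitted, run on a ground set containing $O'$. The proof of Theorem 1, with $B$ omitted, gives $f(O'\cup X_i)\le(k+1)f(X_i)$ for $i=1,2$. Since $X_1$ and $X_2$ are disjoint, submodularity and nonnegativity give, as in [8, 9],
$$
\begin{aligned}
f(O)&\le f(O\cap X_1)+f(O')\\
&\le f(O\cap X_1)+f(O'\cup X_1)+f(O'\cup X_2)\\
&\le\bigl(1/\alpha+2k+2\bigr)f(T).\qquad∎
\end{aligned}
$$

## Appendix B: The Other Readings of $k$

The following construction combines a random hidden set, a standard tool for oracle lower bounds [18], with padding by dummy items as in [9].

**Theorem 4.** *Let $\theta=\frac12$ and fix $p>0$. No deterministic algorithm that accesses costs only through polynomially many calls to $\tilde\rho$ is a $[p,\frac32]$-bicriterion approximation. This holds even if $\mathcal I_\rho$ is a matroid, $\tilde\rho$ is nondecreasing, and the bases of $\Omega$ in $\mathcal I_{\tilde\rho}$ have sizes within a factor of two.*

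*Proof.* Let $\Omega$ be the disjoint union of $V$ and $D$, each of size $m^2$. Put $f(S)=|S\cap V|$, except that $f(\Omega)=0$. Set $\mathbf c=2m+\frac54$ and $\eta=\frac1{4n}$.

For $H\subseteq V$, join the depot to a hub by an edge of weight $2m$. Join each item to the hub by an edge of weight $1+\eta$ if it lies in $V\setminus H$, and of weight $\eta$ otherwise. For nonempty $S$, write $a=|S\cap H|$ and $b=|S\cap(V\setminus H)|$. The multicast cost is
$$\rho(S)=2m+b+\eta|S|.$$
The function $u(S)=\rho(S)+a$, with $u(\emptyset)=0$, does not depend on $H$. Define $\tilde\rho=\min\{u,\frac32\rho\}$, which is a nondecreasing $\frac32$-approximation of $\rho$.

A set is feasible exactly when $b\le1$, so $\mathcal I_\rho$ is a matroid. A set is accepted exactly when $b\le1$ or $|S\cap V|\le m+1$. Thus every base of $\Omega$ in $\mathcal I_{\tilde\rho}$ contains $D$ and has size between $m^2$ and $2m^2$.

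Put each item of $V$ into $H$ independently with probability $\frac17$. For a fixed $S$, the event $\tilde\rho(S)\ne u(S)$ requires $a>\rho(S)/2$, and hence $2a-b>2m$. Since
$$\mathbf E\bigl[2^{2a-b}\bigr]=\left(\tfrac17\cdot4+\tfrac67\cdot\tfrac12\right)^{|S\cap V|}=1,$$
Markov's inequality bounds the probability of this event by $4^{-m}$.

Run the algorithm on the instance $H=\emptyset$, where $\tilde\rho=u$, and let $T$ be its output. For large $m$, a union bound and the law of large numbers give an $H$ with $|H|\ge m^2/8$ for which $\tilde\rho=u$ on $T$ and on every queried set. On this instance the algorithm again outputs $T$. If $\rho(T)\le\frac32\mathbf c$, then
$$f(T)\le u(T)=\tilde\rho(T)\le\tfrac94\mathbf c=\mathcal O(m).$$
But $H$ is feasible and $f(H)\ge m^2/8$, so the ratio is below $p$ for large $m$. ∎
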